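# A Sharp $n^{-1/4}$ Sustainability Margin for Balanced Resource Consumption Networks with Bounded Total Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hale, Ruf, Manzoor and Muhammad proved that a model of $n$ agents harvesting a resource is globally stable when the social network is strongly connected and balanced. They also gave a test for sustainability over a finite horizon. We determine how large an initial deviation these stable networks can tolerate over an infinite horizon, assuming that the sum of the agents' sensitivities is bounded. If the stock starts at equilibrium and every effort starts within $cn^{-5/4}$ of equilibrium, then the resource stays forever in a prescribed window around equilibrium. Conversely, we construct networks in the same class in which deviations of at most $Cn^{-5/4}$ drive the stock below any prescribed positive level. Relative to an equal share of effort, the worst-case margin therefore has order exactly $n^{-1/4}$. For deviations measured in the $1$-norm, we determine the margin up to a factor of $\ln n$.

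## I. Introduction

A stable resource may come close to extinction before it settles. Hale, Ruf, Manzoor and Muhammad [1] addressed this for the consumption model of [2] by separating two properties. They proved global stability under a condition on the social network. They then defined sustainability as confinement of the stock and its rate of change to a window, and gave a sufficient condition for it in terms of the norm $\|T\|_1$ of the interaction matrix.

That condition expires. Its horizon is shorter than the reciprocal of the agents' total ecological gain, and the deviation it tolerates shrinks exponentially with the horizon. The Lyapunov function of [1] gives bounds for all time, but they degenerate when any agent's sensitivity tends to zero. The gap between stability and sustainability was already raised in [3], under a different network condition that reduces the aggregate dynamics to two dimensions. To our knowledge, no earlier work gives an infinite-horizon margin that is uniform over the networks of [1], or an obstruction to one.

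In this paper we give both, for networks that satisfy the stability hypotheses of [1] and have bounded total sensitivity. Measured per agent, on the scale $1/n$ of an equal share, the margin is $\Theta(n^{-1/4})$. The guarantee concerns the nonlinear model and does not involve $\|T\|_1$. The matching examples have arbitrarily small sensitivities, and $\|T\|_1$ is arbitrarily close to its least possible value. Hence neither lowering the sensitivities nor imposing a bound $\|T\|_1\le 2+\eta$ can improve the exponent.

The examples work as follows. A crowd imitates a chain of agents, and its total effort becomes a sum of about $\sqrt n$ oscillations that nearly cancel. Other agents form rings that absorb some of these oscillations through the shared resource. This destroys the cancellation. The guarantee shows that nothing worse can happen, because a network of $n$ agents can resonate at only $O(\sqrt n)$ distinguishable frequencies on any one time scale.

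Several earlier results are related. General comparisons between peak and mean-square gains lose a factor proportional to the state dimension [4]. Large directed rings can destabilize higher-order consensus [5], whereas all our networks remain globally stable. The scale $\sqrt n$ is familiar from the timing precision of Markov chains [6], [7]. Our frequency count builds on Cohen et al. [8], who used cycle decompositions to bound a normalized Eulerian Laplacian by $O(n)$ in Frobenius norm.

Section II recalls the model and Section III defines the margin. Section IV proves the guarantee and Section V constructs the examples. Section VI discusses reciprocal networks, and Section VII concludes.

## II. Background and Network Model

The stock $x>0$ and the efforts $y_i\in\mathbb R$ of $n\ge2$ agents obey

$$\dot x=x(1-x)-x\sum_i y_i,\qquad \dot y_i=b_i\Big(\alpha_i(x-\rho_i)-\nu_i\sum_j\omega_{ij}(y_i-y_j)\Big).$$

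The sensitivities $b_i$ and thresholds $\rho_i$ are positive, as are the weights $\alpha_i$ and $\nu_i=1-\alpha_i$. The matrix $(\omega_{ij})$ is row-stochastic with zero diagonal. Put $T=I-(\omega_{ij})$ and $\theta_i=\nu_i/\alpha_i$. The absolute entries of $T$ sum to $2n$, so $\|T\|_1\ge2$. We impose the network hypotheses of [1].

**Assumption 1.** The network is strongly connected, and $\theta_i\ge\sum_j\omega_{ji}\theta_j$ for every $i$. △

Summing over $i$ shows that these inequalities are equalities. Thus $M=\operatorname{diag}(\theta)T$ is *balanced*: its off-diagonal entries are nonpositive, and its row and column sums vanish. Consequently

$$z^TMz=\tfrac12\sum_{i\ne j}|M_{ij}|(z_i-z_j)^2,$$

and $\mathbf 1\mathbf 1^T+M$ is invertible. There is a unique equilibrium $(x_0,y_0)$ with positive stock, and $x_0=\frac1n\sum_i\rho_i$. The remaining hypothesis of [1, Theorem 1] therefore holds, and this equilibrium is globally asymptotically stable.

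Let $v=\ln(x/x_0)$ and $w=y-y_0$. Measuring time in units of $1/x_0$ and $w$ in units of $x_0$ gives

$$\dot v=-(e^v-1)-\mathbf 1^Tw,\qquad \dot w=a(e^v-1)-Lw, \tag{1}$$

where $a_i=b_i\alpha_i/x_0$ and $L=\operatorname{diag}(a)M$. We call $L_{ii}$ the *rate* of agent $i$. Lemmas and proofs use the units of (1). All other statements use the original units.

Every irreducible balanced $M$ and every $a>0$ arise from a network satisfying Assumption 1, with any prescribed $x_0$. It suffices to take

$$\theta_i=M_{ii},\quad \omega_{ij}=-M_{ij}/\theta_i\ \ (i\neq j),\quad \alpha_i=\frac1{1+\theta_i},\quad b_i=\frac{x_0a_i}{\alpha_i},\quad \rho_i=x_0. \tag{2}$$

## III. Formalizing the Sustainability Margin

Fix a window $S=[v_{min},v_{max}]\times[d_{min},d_{max}]$. In [1], a trajectory is sustainable over $[0,t_{max}]$ if $(v,\dot v)\in S$ throughout that interval. We ask for sustainability over every horizon, and we take $S$ to contain the origin in its interior.

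**Definition 1.** Fix $S$, $x_0>0$ and $\bar b>0$. Consider all $n$-agent networks that satisfy Assumption 1, have equilibrium stock $x_0$, and have $\sum_i b_i\le\bar b$. The *margin* $\mathfrak m_n$ is the supremum of those $\delta$ for which, in every such network, every trajectory with

$$v(0)=0,\qquad \max_i|w_i(0)|\le\delta/n$$

is sustainable over every horizon. The margin $\mathfrak m_n^{(1)}$ is defined in the same way, with $\|w(0)\|_1\le\delta$ as the condition on the efforts. △

The factor $1/n$ makes $\mathfrak m_n$ a relative tolerance. Indeed, when all thresholds equal $x_0<1$, each agent's equilibrium effort is $(1-x_0)/n$. The second margin uses the norm of [1].

## IV. Ensuring Sustainability for All Time

We construct a Banach algebra of signals on which the linearized dynamics act with norm independent of $n$. The nonlinear bound then follows by contraction.

### A. Preliminaries

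The letters $c,C$ denote positive absolute constants, which may change from line to line. Unmarked norms are Euclidean or spectral, and $\hat u$ is the Laplace transform of $u$. For a function on the line $s=\sigma+\mathrm i\xi$, with $\sigma>0$, write $\|F\|_{p,\sigma}$ for its norm in $L^p(d\xi/2\pi)$.

Call a real square matrix $N$ *$d$-tame*, where $d\ge1$, if $Q=(N+N^T)/2\succeq0$ and $N=N_0+N_1$ with

$$\operatorname{rank}N_1\le d,\qquad |y^*N_0z|\le d\,(y^*Qy)^{1/2}(z^*Qz)^{1/2}\quad\text{for all complex }y,z.$$

This property is preserved by $N\mapsto X^TNX$ for any real rectangular $X$. The next lemma is the source of the exponent.

**Lemma 1.**

(i) An $n\times n$ matrix with nonpositive off-diagonal entries and nonnegative row and column sums is $5\sqrt n$-tame.

(ii) If $N$ is $d$-tame, then $\psi(s)=\|(s+N)^{-1}\|$ satisfies $\psi\le1/\sigma$ and $\|\psi\|_{2,\sigma}^2\le Cd/\sigma$.

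*Proof:* See the Appendix. ∎

We also use a standard energy estimate. Suppose that $N+N^T\succeq0$ and that $h$ is a real vector. Put $P(s)=h^T(s+N)^{-1}h$ and $r(t)=h^Te^{-t(N+hh^T)}h$. Then, for $\operatorname{Re}s>0$,

$$\operatorname{Re}P\ge0,\qquad \hat r=\frac P{1+P},\qquad \int_0^\infty r^2\,dt\le\frac{\|h\|^2}2. \tag{3}$$

The middle identity is the Sherman–Morrison formula. The last bound holds because the derivative of $\|e^{-t(N+hh^T)}h\|^2$ is at most $-2r^2$.

For a function $F$ on the line $\operatorname{Re}s=\sigma$, define

$$J_\sigma(F)=\inf_{F=F_1+F_2}\Big(\|F_1\|_{1,\sigma}+n^{1/4}\sigma^{1/2}\|F_2\|_{2,\sigma}\Big).$$

This quantity is monotone in $|F|$. Hölder's inequality gives

$$\sigma\|\psi F\|_{1,\sigma}\le \kappa J_\sigma(F)\quad\text{if }|\psi|\le\frac{\kappa}\sigma\text{ and }\|\psi\|_{2,\sigma}\le\frac{\kappa n^{1/4}}{\sigma^{1/2}}. \tag{4}$$

For continuous $u:[0,\infty)\to\mathbb R$ of at most polynomial growth, set

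$$[u]=\sup_{\sigma>0}\sigma\|\hat u'\|_{1,\sigma},\qquad \{u\}=\sup_{\sigma>0}J_\sigma(\hat u),\qquad \|u\|_*=[u]+\{u\}.$$

The first seminorm also appears in the functional calculus of [9]. Let $\mathcal X$ be the space on which $\|\cdot\|_*$ is finite.

**Lemma 2.** The space $\mathcal X$ is complete, $\|u\|_\infty\le e[u]$, and $\|uz\|_*\le4\|u\|_*\|z\|_*$.

*Proof:* Extend signals by zero to $t<0$. Let $\|\cdot\|_W$ be the $L^1(d\xi/2\pi)$ norm of the Fourier transform. It is submultiplicative and dominates the supremum norm, and $[u]=\sup_\sigma\sigma\|te^{-\sigma t}u\|_W$. Taking $\sigma=1/t$ gives $|u(t)|\le e[u]$. The identity

$$te^{-\sigma t}uz=\int_\sigma^\infty(te^{-\tau t/2}u)(te^{-\tau t/2}z)\,d\tau$$

gives $[uz]\le4[u][z]$.

Decompositions in the definition of $J_\sigma$ correspond to $e^{-\sigma t}u=u_1+u_2$ and $e^{-\sigma t}z=z_1+z_2$. The first terms are measured in $\|\cdot\|_W$ and the second in $L^2(\mathbb R)$. Since

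$$e^{-2\sigma t}uz=u_1z_1+\big(u_1z_2+u_2e^{-\sigma t}z\big),$$

we obtain $\{uz\}\le\sqrt2\{u\}(\{z\}+e[z])$. This proves the product bound.

Finally, an absolutely summable series in $\mathcal X$ converges uniformly, so its transforms and their derivatives converge pointwise. Both seminorms are countably subadditive. Hence the series converges in $\mathcal X$. ∎

### B. Bounding the Effect of Imitation

If the agents received no feedback from the resource, their total deviation would be $f(t)=\mathbf 1^Te^{-tL}w(0)$. Since $e^{-tL}$ is stochastic, $|f|\le n\|w(0)\|_\infty$.

**Lemma 3.** The constant signal satisfies $\|1\|_*\le C\ln n$, and

$$\|f\|_*\le C\min\big\{n^{5/4}\|w(0)\|_\infty,\ n\ln n\,\|w(0)\|_1\big\}.$$

*Proof:* Fix $\sigma$. Define the positive probability vector $\pi^T=\frac{\sigma}{2n}\mathbf 1^T(\sigma/2+L)^{-1}$, and let $\Pi=\operatorname{diag}(\pi)$. The matrix $\Pi(\sigma/2+L)$ has row sums $\sigma\pi_i/2$ and column sums $\sigma/(2n)$. By Lemma 1,

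$$N=\Pi^{1/2}(\sigma/2+L)\Pi^{-1/2}$$

is $5\sqrt n$-tame. On the line $s=\sigma+\mathrm i\xi$, put

$$\psi=\|(\sigma/2+\mathrm i\xi+N)^{-1}\|,\qquad \varphi=\|\Pi^{1/2}(s+L)^{-1}w(0)\|.$$

Nonnegativity of $e^{-tL}$ gives the entrywise bound $|\mathbf 1^T(s+L)^{-1}|\le2n\pi^T/\sigma$. Hence $\|\mathbf 1^T(s+L)^{-1}\Pi^{-1/2}\|\le2n/\sigma$. Since $\hat f''=2\,\mathbf 1^T(s+L)^{-3}w(0)$, it follows that $|\hat f''|\le4n\psi\varphi/\sigma$. Lemma 1 and (4) yield

$$\|\hat f''\|_{1,\sigma}\le Cn\sigma^{-2}J_\sigma(\varphi).$$

Also $\|\hat f'\|_{1,\sigma}\le\int_\sigma^\infty\|\hat f''\|_{1,\tau}\,d\tau$. It therefore suffices to bound $J_\sigma(\varphi)$ and $J_\sigma(\hat f/n)$ uniformly in $\sigma$.

Suppose first that $\|w(0)\|_\infty=1$. Then $\|\Pi^{1/2}w(0)\|\le1$, $\|e^{-tN}\|\le1$ and $|f|\le n$. By Plancherel's theorem, both $\varphi$ and $\hat f/n$ have $L^2$ norm at most $\sigma^{-1/2}$. Both values of $J_\sigma$ are thus at most $n^{1/4}$.

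For the second bound, linearity lets us take $w(0)=e_j$. Put $z=(s+L)^{-1}e_j$ and $p=z_j$. For $i\ne j$ we have $|s+L_{ii}||z_i|\le L_{ii}\|z\|_\infty$, so $\|z\|_\infty=|p|$. Thus $\varphi\le|p|$ and $|\hat f|/n\le|p|$.

Now $p=e_j^T(\sigma/2+\mathrm i\xi+N)^{-1}e_j$, so $|p|\le2/\sigma$. Apply (3) with $h=\lambda^{-1/2}e_j$, and use $|P/(1+P)|\ge\frac12\min(|P|,1)$. This gives

$$\|\min(|p|,\lambda)\|_{2,\sigma}^2\le2\lambda\qquad(\lambda>0).$$

In particular, $\{|p|>\lambda\}$ has measure at most $2/\lambda$. Split $p$ at the level $\lambda_0=1/(\sigma\sqrt n)$. The part above this level has $L^1$ norm at most $2+2\ln(2\sqrt n)$. The rest has $L^2$ norm at most $\sqrt{2\lambda_0}$. Hence $J_\sigma(p)\le C\ln n$.

The same splitting of $1/s$ gives $\{1\}\le C\ln n$, and direct integration gives $[1]=1/2$. ∎

### C. Bounding the Effect of the Resource

Define, in terms of the original parameters,

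$$K=1+\frac{\max_i b_i\nu_i+\sum_i b_i\alpha_i}{x_0}\ \le\ 1+\frac{\sum_i b_i}{x_0}.$$

Let $\tilde M=\operatorname{diag}(a)^{1/2}M\operatorname{diag}(a)^{1/2}$, $h=(\sqrt{a_i})_i$ and $q(v)=e^v-1-v$. In the coordinates $z=(v,\operatorname{diag}(a)^{-1/2}w)$, indexed from $0$, Equation (1) reads

$$\dot z=-N\big(z+e_0q(v)\big),\qquad N=\begin{pmatrix}1&h^T\\-h&\tilde M\end{pmatrix}. \tag{5}$$

For $j=0,1,2$, put $g_j(t)=e_0^TN^je^{-tN}e_0$ and $G_j=\hat g_j$. With

$$H(s)=\mathbf 1^T(s+L)^{-1}a=h^T(s+\tilde M)^{-1}h,$$

we have

$$G_0=\frac1{s+1+H},\qquad G_1=1-sG_0,\qquad G_2=1-sG_1. \tag{6}$$

**Lemma 4.** For $u\in\mathcal X$ and $j=0,1,2$, we have $\|g_j*u\|_*\le CK^j\|u\|_*$.

*Proof:* The first row and column of $N$ contribute rank at most two, so $N$ is $(5\sqrt n+2)$-tame. The absolute entries in row $i$ of $M$ sum to $2M_{ii}$, as do those in column $i$. The Cauchy–Schwarz inequality therefore gives $\|\tilde M\|\le2\max_i a_iM_{ii}$, and so $\|N\|\le2K$.

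Let $R=(s+N)^{-1}$ and $\zeta=Re_0$. Taking real parts in $\zeta^*(s+N)\zeta=\zeta^*e_0$ gives

$$\sigma\|\zeta\|^2+|\zeta_0|^2\le|\zeta_0|.$$

Thus $|G_0|\le1$ and $\|Re_0\|^2\le1/(4\sigma)$. Likewise $\|R^*e_0\|^2\le1/(4\sigma)$. Using (6) for $|s|\le4K$, and $\|R\|\le1/(2K)$ for $|s|\ge4K$, we find $|G_j|\le(5K)^j$. This bounds $\{g_j*u\}$.

Next,

$$|G_j''|=2|e_0^TR\,N^jR\,Re_0|\le\frac{(2K)^j}{2\sigma}\|R\|.$$

Apply Lemma 1 and integrate horizontally from $s$ to $+\infty$. The result is

$$|G_j'|\le CK^j/\sigma,\qquad \|G_j'\|_{2,\sigma}\le CK^jn^{1/4}\sigma^{-1/2}.$$

The product rule and (4) now give $[g_j*u]\le(5K)^j[u]+CK^j\{u\}$. ∎

### D. Overall Sustainability Bound

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, and put

$$\varepsilon=|v(0)|\ln n+\frac1{x_0}\min\big\{n^{5/4}\|w(0)\|_\infty,\ n\ln n\,\|w(0)\|_1\big\}.$$

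If $K^2\varepsilon\le c$, then

$$|v(t)|+|\dot v(t)|/x_0\le CK^2\varepsilon\qquad\text{for all }t\ge0.$$

*Proof:* For $u\in\mathcal X$, solve (5) from the given initial state with $q(u)$ in place of $q(v)$. The first coordinate of the solution has transform $G_0v(0)-G_0\hat f-G_1\widehat{q(u)}$. By (6), that coordinate is

$$\Psi(u)=v(0)-g_0*f-g_1*\big(v(0)+q(u)\big).$$

Lemmas 3 and 4 give $\|\Psi(0)\|_*\le C_0K\varepsilon$ for an absolute $C_0$. Put $\varrho=2C_0K\varepsilon$, which is at most $1$ if $c$ is small.

By Lemma 2 and the power series of $q$, the map $u\mapsto q(u)$ is $C\varrho$-Lipschitz on the ball $\|u\|_*\le\varrho$. Hence $\Psi$ is $CK^2\varepsilon$-Lipschitz there. For small $c$, it is a contraction of that ball into itself. Its fixed point produces a solution of (5), so it equals $v$ by uniqueness. Thus $\|v\|_*\le\varrho$.

Finally, (6) gives

$$\dot v=g_1*f-f+g_2*\big(v(0)+q(v)\big)-\big(v(0)+q(v)\big).$$

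Since $\|q(v)\|_*\le C\varrho^2\le C\varepsilon$, we have $\|\dot v\|_*\le CK^2\varepsilon$. Lemma 2 turns both estimates into pointwise bounds. ∎

## V. Collapse of Stable Networks

We first reduce collapse to a linear inequality, and then build a network that satisfies it. A *ring* is a network in which each agent imitates the next one in a cyclic order and all the $\theta_i$ have a common value $\theta$. A ring is balanced. Its rates $\theta a_i$ may be prescribed independently of $\theta$.

### A. Slowly Responding Agents

**Lemma 5.** Let $\bar w(t)=e^{-t(L+a\mathbf 1^T)}w(0)$, and suppose that $\mathbf 1^T\bar w(t_1)>1$ for some $t_1>0$. Fix $v_*>0$, and replace $a$ by $\mu a$ while keeping $M$ fixed. For all sufficiently small $\mu>0$, the solution of (1) from $(0,w(0))$ reaches $v=-v_*$.

*Proof:* We may enlarge $v_*$ so that $e^{v_*}>2+\max_{[0,t_1]}|\mathbf 1^T\bar w|$. In the time variable $\mu t$, the dynamics are

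$$\mu\dot v=1-e^v-\mathbf 1^Tw,\qquad \frac d{dt}(w+\mu av)=-(L+a\mathbf 1^T)w.$$

As long as $t\le t_1$ and $|v|$ has not exceeded $v_*$, variation of constants gives $w=\bar w+O(\mu)$. The implied constant is independent of $\mu$. For small $\mu$, the first exit from $(-v_*,v_*)$ during this interval cannot occur at $v_*$, because $\dot v<0$ there.

If there were no exit by time $t_1$, then $\mu\dot v$ would be below a fixed negative number on a fixed interval ending at $t_1$. For small $\mu$, this contradicts $|v|\le v_*$. ∎

### B. Rings That Absorb Selected Frequencies

**Lemma 6.** There is an absolute integer $D$ with the following property. Let $k\ge1$ and $\chi_0,\dots,\chi_{k-1}\in\{0,1\}$. Put $\Omega_l=D(3k+l)$ and $s_l=1+\mathrm i\Omega_l$. Then there is a disjoint union of rings, with at most $2D^2k^2$ agents, for which

$$\sum_i a_i\le27k,\qquad \sum_{l=0}^{k-1}|H(s_l)-\chi_l|\le k/16.$$

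*Proof:* Put $m=D^2k$, $\tau_1=2\pi/3$ and $\tau_2=4\pi/3$. Given $\Omega>0$, form a ring of $m$ agents of rate $\lambda_1=m\Omega/\tau_1$ followed by $m$ agents of rate $\lambda_2=m\Omega/\tau_2$. Choose $\theta=27m^2\Omega/(32\pi^3)$. On this ring, $\sum_i a_i=8\pi^2/3<27$.

We compute its transfer function $H_\Omega$. On block $j$, the vector $z=\theta(s+L)^{-1}a$ satisfies

$$sz_i=\lambda_j(1-z_i+z_{i+1}). \tag{7}$$

Put $\kappa_j=\lambda_j/s$ and $P_j=(1+s/\lambda_j)^{-m}$. Iterating (7) gives

$$z_1-\kappa_1=P_1(z_{m+1}-\kappa_1),\qquad z_{m+1}-\kappa_2=P_2(z_1-\kappa_2).$$

It follows that

$$z_1-z_{m+1}=(\kappa_1-\kappa_2)\frac{(1-P_1)(1-P_2)}{1-P_1P_2}.$$

Summing (7) gives $\theta H_\Omega=m(\kappa_1+\kappa_2)-(\kappa_1-\kappa_2)(z_1-z_{m+1})$. With $\zeta=s/\Omega$, this is

$$\frac{\theta H_\Omega}{m^2}=\frac9{4\pi\zeta}-\frac9{16\pi^2\zeta^2}\,\frac{(1-P_1)(1-P_2)}{1-P_1P_2}.$$

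Suppose that $D$ is large and $D/(4m)\le|\zeta-\mathrm i|\le1/3$. The implied constants below are independent of $D$ and $k$. We have $P_j=e^{-\tau_j\zeta}+O(1/m)$ and $|1-e^{-2\pi\zeta}|\ge c|\zeta-\mathrm i|$. Therefore

$$\frac1{1-P_1P_2}=\frac1{2\pi(\zeta-\mathrm i)}+O\Big(1+\frac1{m|\zeta-\mathrm i|^2}\Big),$$

while $-\zeta^{-2}(1-P_1)(1-P_2)=3+O(|\zeta-\mathrm i|)$. By the choice of $\theta$,

$$H_\Omega(s)=\frac1{s-\mathrm i\Omega}+O\Big(\frac1\Omega+\frac{\Omega}{m|s-\mathrm i\Omega|^2}\Big). \tag{8}$$

Take one such ring, with $\Omega=\Omega_j$, for each $j$ with $\chi_j=1$. Their transfer functions add. Since $1\le|s_l-\mathrm i\Omega_j|\le Dk$ and $3Dk\le\Omega_j\le4Dk$, estimate (8) applies at every $s_l$. Summing it gives

$$H(s_l)=\sum_j\frac{\chi_j}{1+\mathrm iD(l-j)}+O(1/D)=\chi_l+\frac1{\mathrm iD}\sum_{j\ne l}\frac{\chi_j}{l-j}+O(1/D).$$

Hilbert's inequality [10] states that the matrix with off-diagonal entries $1/(l-j)$ and zero diagonal has norm at most $\pi$. With the Cauchy–Schwarz inequality, it gives $\sum_l|H(s_l)-\chi_l|=O(k/D)$. It remains to fix $D$ large enough. ∎

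### C. Overall Construction

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $n\ge2$ and $x_0,\eta,v_*>0$. There is an $n$-agent network satisfying Assumption 1, with

$$\rho_i=x_0,\qquad \sum_i b_i\le\eta,\qquad \|T\|_1\le2+\eta,$$

in which $v$ reaches $-v_*$ from an initial state with

$$v(0)=0,\qquad \|w(0)\|_\infty\le Cx_0n^{-5/4}.$$

The same holds, for a possibly different network, with $\|w(0)\|_1=2x_0/n$ in place of the last bound.

*Proof:* By (2) and Lemma 5, it suffices to find an irreducible balanced $M$ with $\|T\|_1\le2+\eta$, a vector $a>0$, and a suitably small $w(0)$ such that $\mathbf 1^T\bar w(5)>1$. Taking $\mu$ small then also gives $\sum_i b_i\le\eta$.

We may work with a disjoint union of rings, one of which has positive rates but $a_i=0$. To restore admissibility, first give that ring a large finite $\theta$, keeping its rates fixed. Then connect the rings by adding symmetric edges of small weight to $M$. The strict inequality survives both steps by continuity, and $\|T\|_1\to2$ as the added weights vanish.

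On the ring with $a_i=0$, the value $\bar w_i(t)$ is the expected initial value at the position of a random walk. This walk starts at $i$ and moves forward at the given rates.

*Step 1: the $1$-norm example.* Use a single ring with $a_i=0$. Give one agent rate $1$ and initial value $2/n$. Give all others rate $\Lambda$ and initial value $0$. As $\Lambda\to\infty$, every $\bar w_i(5)$ tends to $2/n$, so their sum tends to $2$. This proves the last assertion. It also proves the first for bounded $n$, so we now assume that $n$ is large.

*Step 2: a signal that the rings amplify.* Let $k\ge512$ be a power of two. The Rudin–Shapiro construction [11] gives signs $\epsilon_0,\dots,\epsilon_{k-1}$ with $|\sum_l\epsilon_le^{\mathrm ilt}|\le\sqrt{2k}$ for all real $t$. Take the rings of Lemma 6 with $\chi_l=(1-\epsilon_l)/2$, and start their agents at $0$. Define

$$F(t)=\frac1{\sqrt{2k}}\operatorname{Re}\sum_l\epsilon_le^{s_l(t-5)}.$$

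Then $|F(t)|\le e^{t-5}$. Bernstein's inequality for trigonometric polynomials gives $|F'|\le5eDk$ on $[0,6]$.

Suppose that a further ring with $a_i=0$ has total deviation $f(t)$. The total over all rings is then

$$\mathbf 1^T\bar w=f-r*f, \tag{9}$$

where $r$ is the kernel in (3) for the rings of Lemma 6. It satisfies $1-\hat r=1/(1+H)$ and $\int r^2\le14k$.

The map $z\mapsto1/(1+z)$ is $1$-Lipschitz on $\operatorname{Re}z\ge0$, and $1/(1+\chi_l)=(3+\epsilon_l)/4$. Lemma 6 therefore gives

$$F(5)-\int_0^\infty r(t)F(5-t)\,dt=\frac1{\sqrt{2k}}\operatorname{Re}\sum_l\frac{\epsilon_l}{1+H(s_l)}\ge\frac{k/4-\frac34\sqrt{2k}-k/16}{\sqrt{2k}}\ge\frac{\sqrt k}{12}.$$

The integral over $t>5$ has modulus at most $e^{-5}\sqrt{7k}$. Hence

$$(F-r*F)(5)\ge\sqrt k/16. \tag{10}$$

*Step 3: generating the signal.* Let $\lambda=D_1k^2$, where $D_1$ is a large absolute integer. The further ring consists of $6\lambda$ slow agents of rate $\lambda$, followed by $n_f$ fast agents of rate $\Lambda$. Start slow agent $j$ at $F(j/\lambda)$, for $0\le j<6\lambda$, and start the fast agents at $0$.

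As $\Lambda\to\infty$, the time needed to cross the fast agents tends to zero. For $0<t\le5$, the value of each fast agent therefore tends to

$$\mathbb E\,F\big((Z_t\bmod6\lambda)/\lambda\big),$$

where $Z_t$ is Poisson with mean $\lambda t$. The Lipschitz bound on $F$ and Chebyshev's inequality show that this differs from $F(t)$ by at most

$$5eDk\sqrt{5/\lambda}+10e/\lambda.$$

Fix $D_1$ so that this error is at most $1/800$.

Let $k$ be the largest power of two with $D_2k^2\le n$, where $D_2$ is a large absolute constant. Choose $n_f$ to make the total number of agents $n$. For $D_2$ large enough, $n_f\ge n/2$, and the slow agents contribute at most $6e\lambda\le n_f/800$ to $|f|$. The limiting signal thus satisfies $|f/n_f-F|\le1/400$ on $(0,5]$.

Since $1+\int_0^5|r|\le10\sqrt k$, Equations (9) and (10) and bounded convergence give

$$\mathbf 1^T\bar w(5)\ge n_f\sqrt k/30$$

for some finite $\Lambda$. Multiply the initial state by $120/(n\sqrt k)$. Then $\mathbf 1^T\bar w(5)\ge2$, and

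$$\|w(0)\|_\infty\le\frac{120e}{n\sqrt k}\le Cn^{-5/4}.\qquad∎$$

Applying Theorem 1 with $K\le1+\bar b/x_0$, and Theorem 2 with $\eta=\bar b$ and $v_*>|v_{min}|$, gives the margins.

**Corollary 1.** There are $c_1,c_2>0$, depending only on $S$, $x_0$ and $\bar b$, such that for all $n\ge2$,

$$c_1n^{-1/4}\le\mathfrak m_n\le c_2n^{-1/4},\qquad \frac{c_1}{n\ln n}\le\mathfrak m_n^{(1)}\le\frac{c_2}n.\qquad∎$$

## VI. Discussion

Take $x_0=1/2$ in Theorem 2. All agents agree on when the resource is scarce, the stock starts at equilibrium, and each initial effort is within a factor $1\pm O(n^{-1/4})$ of its equilibrium value. The stock nevertheless nearly vanishes before recovering. The agents are strongly pro-social and have low sensitivity, the combination that produced the deepest fluctuations in the simulations of [1].

The examples also rely on one-way influence. With reciprocal influence and small total gain, the per-agent margin does not shrink.

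**Proposition 1.** Let Assumption 1 hold, with $\theta_i\omega_{ij}=\theta_j\omega_{ji}$ for all $i,j$ and $\sum_i b_i\alpha_i\le x_0/4$. Put $\varepsilon'=|v(0)|+n\|w(0)\|_\infty/x_0$. There are absolute constants $c,C>0$ such that $\varepsilon'\le c$ implies $|v(t)|+|\dot v(t)|/x_0\le C\varepsilon'$ for all $t\ge0$.

*Proof:* Now $\tilde M+hh^T$ is symmetric and positive definite. Hence $r(t)=h^Te^{-t(\tilde M+hh^T)}h$ is positive and decreasing, with $r(0)\le1/4$. By (3), $\int r\le1$. Also, $s\hat r$ is the transform of a measure of total variation $2r(0)\le1/2$. Equations (3) and (6) give

$$G_1=\frac1{1+s-s\hat r},\qquad G_0=(1-\hat r)G_1,\qquad G_2=(1-s\hat r)G_1.$$

A geometric series in $s\hat r/(1+s)$ yields $\|g_1\|_{L^1}\le2$. Thus $\|g_0\|_{L^1}\le4$ and $\|g_2\|_{L^1}\le3$. Since $|f|\le n\|w(0)\|_\infty$, the proof of Theorem 1 applies with the supremum norm in place of $\|\cdot\|_*$ and absolute constants in place of $K$. ∎

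Our results have three limits. First, the examples are tuned worst cases and do not describe typical networks. Second, Theorem 1 uses Assumption 1, which the finite-horizon test of [1] does not need, and that test can admit larger deviations over short horizons. Third, we have not determined the margin when $K$ grows with $n$, or whether the logarithm in the $1$-norm bound is necessary.

## VII. Conclusion

For strongly connected balanced networks with bounded total sensitivity, global stability comes with a sustainability guarantee that holds for all time. The relative deviation it can tolerate per agent has order exactly $n^{-1/4}$. Lowering the sensitivities or bringing $\|T\|_1$ close to its minimum does not change this order. Reciprocal influence, together with a small total gain, removes the dependence on $n$.

## Appendix

*Proof of Lemma 1(i):* We show that every balanced $n\times n$ matrix $M$, irreducible or not, is $4\sqrt n$-tame. The general case follows by adding one row and column to make all sums zero, as in [8], and then restricting to the original coordinates. Here we use $4\sqrt{n+1}\le5\sqrt n$.

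The weights $-M_{ij}$ form a circulation, so they decompose into simple directed cycles $\gamma$ with weights $c_\gamma>0$. Write $i^+$ for the successor of $i$ on $\gamma$, and let $Q=(M+M^T)/2$. Then

$$y^*Mz=\sum_\gamma c_\gamma\sum_{i\in\gamma}\bar y_i(z_i-z_{i^+}),\qquad z^*Qz=\frac12\sum_\gamma c_\gamma\sum_{i\in\gamma}|z_i-z_{i^+}|^2.$$

Let $Q^\dagger$ be the pseudoinverse of $Q$. The effective resistance $\mathcal R(i,j)=(e_i-e_j)^TQ^\dagger(e_i-e_j)$ satisfies the triangle inequality on each connected component [12]. We also have Foster's identity in the form

$$\sum_\gamma c_\gamma\sum_{i\in\gamma}\mathcal R(i,i^+)=2\operatorname{tr}(Q^\dagger Q)\le2n. \tag{11}$$

Mark each vertex independently with probability $p=n^{-1/2}$, and let $U$ be the marked set. For $i\in\gamma$, let $\gamma(i)$ be the first marked vertex at or after $i$ on $\gamma$. If $\gamma$ has no marked vertex, let $\gamma(i)$ be one fixed vertex of $\gamma$, the same for all $i$. Define $M'$ by

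$$y^*M'z=\sum_\gamma c_\gamma\sum_{i\in\gamma}\overline{(y_i-y_{\gamma(i)})}\,(z_i-z_{i^+}).$$

In $y^*(M-M')z$, unmarked cycles contribute zero by telescoping, and the others involve only marked coordinates of $y$. Hence $\operatorname{rank}(M-M')\le|U|$.

The Cauchy–Schwarz inequality gives

$$|y^*M'z|^2\le2(z^*Qz)\sum_\gamma c_\gamma\sum_{i\in\gamma}|y_i-y_{\gamma(i)}|^2.$$

This vanishes if $y$ or $z$ lies in $\ker Q$. Thus $M'=Q^{1/2}BQ^{1/2}$ with $B=(Q^\dagger)^{1/2}M'(Q^\dagger)^{1/2}$. Applying the inequality to each row of $B$ and summing gives

$$\|B\|_F^2\le2\sum_\gamma c_\gamma\sum_{i\in\gamma}\mathcal R(i,\gamma(i)).$$

Bound each resistance by the sum of the edge resistances on the arc from $i$ to $\gamma(i)$. This arc uses the edge $(j,j^+)$ only if all vertices from $i$ through $j$ are unmarked. The expected number of arcs of $\gamma$ using a given edge is therefore at most $\sum_{l\ge1}(1-p)^l\le1/p$. By (11), $\mathbb E\|B\|_F^2\le4n^{3/2}$.

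Since $\mathbb E|U|=\sqrt n$, some marking has

$$\frac{|U|}{\sqrt n}+\frac{\|B\|_F^2}{4n^{3/2}}\le2.$$

For this marking, $|U|\le2\sqrt n$, and at most $2\sqrt n$ singular values of $B$ exceed $2\sqrt n$. Move the corresponding singular components into the low-rank term. That term then has rank at most $4\sqrt n$, and the remainder satisfies the required inequality with constant $2\sqrt n$. ∎

*Proof of Lemma 1(ii):* The bound $\psi\le1/\sigma$ follows from $Q\succeq0$. By the Cauchy–Schwarz inequality, $N+\sigma I$ is also $d$-tame, with $\sigma I$ added to $N_0$. It therefore suffices to prove, for every $d$-tame $N$ and every $\delta>0$, that

$$E_\delta=\{\xi\in\mathbb R:\ \|(N+\mathrm i\xi)u\|\le\delta\text{ for some unit vector }u\}$$

has Lebesgue measure at most $136d\delta$. Indeed, this gives

$$\int\psi^2\,d\xi\le\int_0^{1/\sigma}2\lambda\,\frac{136d}\lambda\,d\lambda=\frac{272d}\sigma.$$

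Take points $\xi_1<\dots<\xi_m$ of $E_\delta$ that are at least $8\delta$ apart and satisfy $|\xi_j|\ge4d\delta$. Choose unit vectors $u_j$ such that $z_j=(N+\mathrm i\xi_j)u_j$ has norm at most $\delta$. Then $u_j^*Qu_j\le\delta$, and

$$\mathrm i(\xi_j-\xi_l)u_l^*u_j=u_l^*z_j+z_l^*u_j-2u_l^*Qu_j.$$

Hence $|u_l^*u_j|\le1/(2|j-l|)$ for $j\ne l$. Let $X$ and $Z$ have columns $u_j$ and $z_j$. The Gram matrix $\Gamma=X^*X$ satisfies $\operatorname{tr}\Gamma=m$ and $\|\Gamma\|_F^2\le2m$.

With $\Xi=\operatorname{diag}(\xi_j)$, we have

$$\mathrm i\Gamma\Xi=X^*Z-X^*N_0X-X^*N_1X.$$

The first term on the right has trace norm at most $\|X\|_F\|Z\|_F\le m\delta$. Tameness gives $N_0=Q^{1/2}BQ^{1/2}$ for some $B$ with $\|B\|\le d$. The second term thus has trace norm at most $d\|Q^{1/2}X\|_F^2\le dm\delta$.

It follows that $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ has trace norm at most $m/2$ and $\Gamma_1$ has rank at most $d$. Let $P$ be the orthogonal projection onto the range of $\Gamma_1$. Then

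$$m=\operatorname{tr}(P\Gamma)+\operatorname{tr}\big((I-P)\Gamma_0\big)\le\sqrt{2dm}+m/2,$$

so $m\le8d$.

For a maximal family of such points, $E_\delta$ is covered by $[-4d\delta,4d\delta]$ and at most $8d$ intervals of length $16\delta$. Its measure is therefore at most $136d\delta$. ∎

## References

[1] M. T. Hale, S. F. Ruf, T. Manzoor, and A. Muhammad, "Stability and sustainability of resource consumption networks," arXiv:1901.03211, 2019.

[2] T. Manzoor, E. Rovenskaya, and A. Muhammad, "Game-theoretic insights into the role of environmentalism and social-ecological relevance: A cognitive model of resource consumption," *Ecological Modelling*, vol. 340, pp. 74–85, 2016.

[3] S. F. Ruf, M. T. Hale, T. Manzoor, and A. Muhammad, "Stability of leaderless resource consumption networks," arXiv:1804.04217, 2018.

[4] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, pp. 1–6, 1987.

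[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[6] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, pp. 467–473, 1987.

[7] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[8] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu, "Faster algorithms for computing the stationary distribution, simulating random walks, and more," arXiv:1608.03270, 2016.

[9] C. Batty, A. Gomilko, and Y. Tomilov, "A Besov algebra calculus for generators of operator semigroups and related norm-estimates," *Mathematische Annalen*, vol. 379, pp. 23–93, 2021.

[10] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *Journal of the London Mathematical Society* (2), vol. 8, pp. 73–82, 1974.

[11] W. Rudin, "Some theorems on Fourier coefficients," *Proceedings of the American Mathematical Society*, vol. 10, pp. 855–859, 1959.

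[12] D. J. Klein and M. Randić, "Resistance distance," *Journal of Mathematical Chemistry*, vol. 12, pp. 81–95, 1993.
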